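# The Sample Complexity of Adversarially Robust Multi-class Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary linear classifiers, robustness to norm-bounded attacks is statistically free: under every norm, the adversarial VC dimension equals the ordinary one. We determine what happens with $K$ classes in $\mathbb R^d$. For $d\ge3$, the largest adversarial VC dimension over all norms is $\Theta(K^2+Kd\log K)$, although the model has only $K(d+1)$ parameters. The quadratic term is absent for $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks, but it can appear when an $\ell_\infty$ attack is confined to a subspace. As a result, a minimizer of the adversarial training error can need $\Omega(K^2)$ examples in three dimensions. We then show that breaking ties by margin removes this cost. For every attack with compact perturbation sets and every distribution, the resulting minimizer has excess risk $O(\sqrt{R^*Kd/n}+Kd/n)$ from $n$ examples, where $R^*$ is the best adversarial risk in the class. This rate has no logarithmic factors and is minimax optimal, even among improper learners.

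## 1 Introduction

Classifiers that are accurate on clean data can often be fooled by small changes to their inputs [32]. The standard defense is *adversarial training* [28], which minimizes the training loss under the worst allowed perturbation of each example. A basic statistical question is how many examples are needed before robustness on the training set carries over to new data.

For general hypothesis classes, adversarial training need not generalize at all. Some classes of VC dimension one cannot be learned robustly by any *proper* learner, that is, one whose output lies in the class [31]. Binary linear classifiers behave much better. Cullina, Bhagoji and Mittal [11] showed that their adversarial VC dimension is $d+1$ under every norm, the same as without an adversary.

Most classification problems have more than two classes. Consider the usual $K$-class linear model, which computes scores $f_k(\mathbf x)=\langle\mathbf w_k,\mathbf x\rangle+b_k$ and predicts the class with the highest score. Against perturbations from a set $B$, adversarial training with the zero-one loss solves

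$$
\min_{\mathbf w,b}\ \frac1n\sum_{i=1}^n\mathbb 1\big(\exists\,\mathbf x'\in\mathbf x_i+B,\ \exists\,k\ne y_i:\ f_k(\mathbf x')\ge f_{y_i}(\mathbf x')\big).\tag{1}
$$

Is robustness still free for this model? The question has two parts: whether an adversary can slow down uniform convergence of the objective in (1), and whether it can increase the number of examples that the best proper learner needs. In this paper, we answer both up to universal constants. The first answer is yes, and the second is no.

### 1.1 Our Contributions

- We show that for $d\ge3$ the worst-case adversarial VC dimension over norms is $\Theta(K^2+Kd\log K)$. Without an adversary, the dimension is $O(Kd\log K)$. Thus the theorem of [11] does not extend to many classes.

- For $d\ge4$, we show that the dimension is $\Theta(Kd\log K)$ under $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks. For $\ell_\infty$ attacks confined to a subspace, its worst-case value is $\Theta(Kd\log K+K\min\{K,d^2\})$. Weakening the attacker can therefore make uniform convergence polynomially slower.

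- We prove that a maximum-margin solution of (1) attains the minimax excess risk in the realizable case, in the agnostic case, and at the noise levels in between. The upper bound allows the perturbation set to vary arbitrarily with the input. To our knowledge, it is new even without an adversary.

- We show that the price of choosing an arbitrary solution of (1) is a term of order $K^2/n$, up to logarithmic factors. The $n^{-1/2}$ term of the excess risk is optimal for all solutions.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and use $\triangle$ for symmetric difference. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line, and $O,\Omega,\Theta$ hide only such constants. The support function of a compact set $B$ is $h_B(\mathbf w)=\max_{\mathbf u\in B}\langle\mathbf w,\mathbf u\rangle$. Throughout, $K\ge2$ and

$$N=K(d+1),\qquad N_\delta=N+\log(1/\delta).$$

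### 1.3 Organization

Section 2 reviews related work, and Section 3 defines the problem. Section 4 studies uniform convergence, and Section 5 gives the optimal learning rates. Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

We first compare our results with the three closest lines of work.

- Cullina et al. [11] determine the adversarial VC dimension for $K=2$. Yin, Ramchandran and Bartlett [34] express the multi-class $\ell_\infty$ adversarial margin through pairwise offsets that do not depend on the input. They deduce generalization bounds in terms of a margin and a bound on the weights. We use their identity, for a general perturbation set, in (2). Our bounds assume neither a margin nor bounded weights.

- Bousquet et al. [6] prove that the hard-margin SVM is an optimal learner in the realizable case, using stable sample compression. Campi and Garatti [7] prove a corresponding bound for random convex programs. The realizable case of our Theorem 3 follows from these techniques, and our contribution is the agnostic case. Compressing a largest realizable subsample is a known approach to that case [14], but its analysis loses a logarithmic factor. The loss is unavoidable for general compression schemes [21]. Bounds for convex programs with discarded constraints [8] also lose such a factor.

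- Montasser [29] and Hanneke and Shaeiri [23] recently obtained robust learners for binary classes with sample complexity linear in the VC dimension, the latter at the optimal PAC rates. At that level of generality, learners must be improper [31]. We treat linear models only, but allow any number of classes and use a learner that solves (1).

**Adversarially robust generalization.** Awasthi et al. [2] give Rademacher bounds for binary linear models under $\ell_p$ attacks. Bhattacharjee et al. [5] prove lower bounds for well-separated data, and Montasser et al. [30] study efficient robust learning of halfspaces. Filmus et al. [16] study how geometric assumptions control the capacity of the related classes in strategic classification.

**Optimality of empirical risk minimization.** In multi-class learning, different empirical risk minimizers can have different sample complexities [12]. For linear models without an adversary, the gap is logarithmic in the number of labels [13]. We obtain a polynomial gap. Hanneke, Larsen and Zhivotovskiy [22] show that for some binary classes, every proper learner loses a factor $\sqrt{\log(1/R^*)}$ in its excess risk. Theorem 3 shows that linear classes do not suffer this loss.

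**Techniques.** Our lower bounds store many bits in one weight, as in bit extraction for neural networks [3]. One of them uses a deformed cube with an exponentially large planar shadow. Such polytopes are known [17], and we build ours by reflections in the manner of [4]. Our learning bound uses the random sampling arguments of Clarkson and Shor [9] and of Gärtner and Welzl [18], and an offset Rademacher process [27]. Covers and packings have previously been controlled through random subsamples in [24, 25].

## 3 Problem Setup

A $K$-class linear classifier has parameter $\theta=(\mathbf w_k,b_k)_{k\in[K]}\in\mathbb R^N$. An *attack* assigns to each $\mathbf x\in\mathbb R^d$ a compact set $U(\mathbf x)$ containing $\mathbf x$. The *adversarial margin* at an example $z=(\mathbf x,y)$ is

$$M_\theta(z)=\min_{\mathbf x'\in U(\mathbf x)}\ \min_{k\ne y}\ \big(f_y(\mathbf x')-f_k(\mathbf x')\big).$$

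As a function of $\theta$, it is concave, continuous and positively homogeneous. The adversarial loss is $\mathbb 1(M_\theta(z)\le0)$, so ties count as errors. For i.i.d. examples $z_1,\dots,z_n$ from a distribution $\mathcal D$, define

$$R(\theta)=\mathbb P_{z\sim\mathcal D}\{M_\theta(z)\le0\},\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\mathbb 1(M_\theta(z_i)\le0),\qquad R^*=\inf_\theta R(\theta).$$

We call $\mathcal D$ *realizable* if $R^*=0$, and we call any minimizer of $R_n$ an *ERM*. We make the usual measurability assumptions.

An attack is *translation invariant* if $U(\mathbf x)=\mathbf x+B$ for a compact set $B\ni\mathbf 0$. Exchanging the two minima, as in [34], gives

$$M_\theta(\mathbf x,y)=\min_{k\ne y}\big\{f_y(\mathbf x)-f_k(\mathbf x)-h_B(\mathbf w_k-\mathbf w_y)\big\}.\tag{2}$$

We refer to the numbers $h_B(\mathbf w_k-\mathbf w_y)$ as *offsets*. If $B$ is the unit ball of a norm, then $h_B$ is the dual norm.

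The *adversarial VC dimension* $\mathrm{AVC}(B)$ is the VC dimension of the loss class $\{z\mapsto\mathbb 1(M_\theta(z)\le0):\theta\in\mathbb R^N\}$. It determines the distribution-free rate at which $R_n$ converges to $R$ uniformly. The case $B=\{\mathbf 0\}$ is the setting without an adversary.

## 4 Uniform Convergence

### 4.1 General Norms

There are $K(K-1)$ offsets in (2), all determined by the $Kd$ weights. Our first result shows that they can nevertheless act as order $K^2$ independent parameters.

**Theorem 1 (Main Result 1).** *Let $d\ge3$. Every compact $B\ni\mathbf 0$ satisfies*

$$\mathrm{AVC}(B)\le C\,(K^2+Kd\log K).$$

*For every $K$, there is a norm on $\mathbb R^d$ whose unit ball satisfies*

$$\mathrm{AVC}(B)\ge c\,(K^2+Kd\log K).$$

We prove Theorem 1 in Appendix A. In the lower bound, half of the classes each store $\lfloor K/2\rfloor$ bits in one weight. The other half act as addresses. The offset between a storage class and an address class reveals one stored bit.

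### 4.2 $\ell_p$ Attacks and Subspace Constraints

The three most common attacks do not show this behavior.

**Proposition 1.** *Let $d\ge4$, and let $B$ be an $\ell_1$, $\ell_2$ or $\ell_\infty$ ball of radius $\epsilon\ge0$. Then $\mathrm{AVC}(B)=\Theta(Kd\log K)$.*

Attacks are sometimes also subject to linear constraints. For instance, they may be limited to low frequencies [20]. Linear constraints are enough to bring back the quadratic term.

**Theorem 2 (Main Result 2).** *Let $d\ge4$ and $\epsilon>0$. With the maximum taken over linear subspaces $L\subseteq\mathbb R^d$,*

$$\max_L\ \mathrm{AVC}\big(L\cap[-\epsilon,\epsilon]^d\big)=\Theta\big(Kd\log K+K\min\{K,d^2\}\big).$$

We prove both statements in Appendix B. When $K=d^2$, the full $\ell_\infty$ attack has dimension $\Theta(d^3\log d)$, while a restriction of it has dimension $\Theta(d^4)$.

Both lower bounds use weights with many significant bits. This is necessary, since classifiers whose parameters have $s$ bits each can shatter at most $Ns$ examples. The lower bounds have the following consequence for adversarial training.

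**Corollary 1.** *Let $v=\mathrm{AVC}(B)\ge2$ and $n\ge1$. There is a realizable distribution for which, with probability at least $1/2$, some $\theta$ satisfies*

$$R_n(\theta)=0\qquad\text{and}\qquad R(\theta)\ge\frac{v-1}{8\max\{n,v\}}.$$

We prove Corollary 1 in Appendix A.4. For the norm of Theorem 1 in $\mathbb R^3$, an ERM can thus have risk $\Omega(\min\{1,K^2/n\})$.

## 5 Optimal Learning Rates

### 5.1 Maximum-Margin Adversarial Training

A *max-margin ERM* is any output of the following procedure.

1. Choose a largest set $T\subseteq[n]$ for which some $\theta$ has $M_\theta(z_i)>0$ for all $i\in T$.
2. Return the unique minimizer $\widehat\theta$ of $\|\theta\|_2$ subject to $M_\theta(z_i)\ge1$ for all $i\in T$.

The second step is a convex program, and it is feasible by homogeneity. The output minimizes $R_n$. On robustly separable data, $T=[n]$ and the procedure is a robust multi-class SVM. In general, the first step amounts to minimizing the zero-one loss, and we make no claim of computational efficiency.

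**Theorem 3 (Main Result 3).** *Fix any attack, any distribution, $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every max-margin ERM satisfies*

$$R(\widehat\theta)\le R_n(\widehat\theta)+C\left(\sqrt{\frac{R_n(\widehat\theta)N_\delta}{n}}+\frac{N_\delta}{n}\right)$$

*and*

$$R(\widehat\theta)\le R^*+C\left(\sqrt{\frac{R^*N_\delta}{n}}+\frac{N_\delta}{n}\right).$$

We prove Theorem 3 in Appendix C. The proof only needs $\theta\mapsto M_\theta(z)$ to be finite, concave and positively homogeneous on $\mathbb R^N$. It therefore also covers scores $\langle\theta,\Psi(\mathbf x,y)\rangle$ for a bounded joint feature map $\Psi$, with no dependence on the number of labels.

The main step is to show that *nearly optimal* error patterns have small covers, however rich the whole loss class may be. Take a classifier, and run the SVM on a random subsample of the examples that it gets right. The SVM makes few errors that the classifier did not make. In general this is only a one-sided approximation, because the SVM may also correct many errors. A nearly optimal classifier leaves no room for such an improvement, so for it the approximation is two-sided. This allows a chaining argument.

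### 5.2 A Matching Lower Bound

For an arbitrary predictor $g:\mathbb R^d\to[K]$, let $R(g)$ be the probability that $g(\mathbf x')\ne y$ for some $\mathbf x'\in U(\mathbf x)$.

**Theorem 4.** *Fix any translation-invariant attack, $n\ge N$ and $\tau\in[0,1/4]$. For every learner $\widehat g$, proper or not, there is a distribution with $R^*\le\tau$ and*

$$\mathbb E\,R(\widehat g)-R^*\ge c\left(\sqrt{\frac{\tau N}{n}}+\frac Nn\right).$$

*Moreover, for $\alpha,\delta\le c$, the optimal sample size for excess risk $\alpha$ with confidence $1-\delta$ is*

$$\Theta\!\left(\frac{Kd+\log(1/\delta)}{\alpha}\right)\qquad\text{and}\qquad\Theta\!\left(\frac{Kd+\log(1/\delta)}{\alpha^2}\right)$$

*in the realizable and agnostic cases, respectively. Max-margin ERM attains both.*

We prove Theorem 4 in Appendix D by reduction to classical lower bounds.

### 5.3 Arbitrary Minimizers

Uniform convergence would bound the excess risk of an arbitrary ERM by order $\sqrt{v/n}$, where $v=\mathrm{AVC}(B)$. In fact, $v$ enters only the lower-order term.

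**Theorem 5.** *Fix a translation-invariant attack, let $v=\mathrm{AVC}(B)$, and let $n\ge v$. For any distribution, with probability at least $1-\delta$, every ERM satisfies*

$$R(\widehat\theta)\le R^*+C\left(\sqrt{\frac{R^*N_\delta}{n}}+\frac{N_\delta+v\log(2en/v)}{n}\right).$$

We prove Theorem 5 together with Theorem 3. By Corollary 1 and Theorem 4, its dependence on $N$ and $v$ is tight up to the logarithm in the last term.

## 6 Conclusions

For multi-class linear classifiers, a norm-bounded adversary can raise the VC dimension from nearly linear to quadratic in the number of classes. Some solutions of adversarial training pay this price. Maximum-margin solutions do not, and they achieve the same optimal rates as are possible without an adversary. Our hard norms and subspaces are specially constructed. It remains open to find the exact dimension for other specific attacks, such as $\ell_3$ attacks or low-frequency $\ell_\infty$ attacks.

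## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[2] P. Awasthi, N. Frank, and M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.

[3] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[4] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

[5] R. Bhattacharjee, S. Jha, and K. Chaudhuri. Sample complexity of adversarially robust linear classification on separated data. arXiv:2012.10794, 2020.

[6] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[7] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 2008.

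[8] M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 2011.

[9] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

[10] M. Csikós, N. H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 2019.

[11] D. Cullina, A. N. Bhagoji, and P. Mittal. PAC-learning in the presence of evasion adversaries. arXiv:1806.01471, 2018.

[12] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

[13] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[14] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.

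[15] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[16] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, and A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

[17] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv preprint, 2013.

[18] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

[19] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[20] C. Guo, J. S. Frank, and K. Q. Weinberger. Low frequency adversarial perturbation. *UAI*, 2019.

[21] S. Hanneke and A. Kontorovich. A sharp lower bound for agnostic learning with sample compression schemes. *ALT*, 2019.

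[22] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024.

[23] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[24] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 1995.

[25] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

[26] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

[27] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[28] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[29] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

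[30] O. Montasser, S. Goel, I. Diakonikolas, and N. Srebro. Efficiently learning adversarially robust halfspaces with noise. *ICML*, 2020.

[31] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[32] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014.

[33] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

[34] D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

## A General Norms

### A.1 Preliminaries

We use the following form of Warren's theorem.

**Lemma 1** ([33, 19]). *For $m\ge p$, any $m$ real polynomials of degree at most two in $p$ variables attain at most $(16em/p)^p$ sign vectors in $\{-1,0,1\}^m$.*

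**Lemma 2.** *Let $B\ni\mathbf 0$ be compact, and fix finitely many examples and classifiers. After all inputs and biases are multiplied by a large enough $\lambda>0$, each adversarial loss equals the original loss without an adversary. In particular, $\mathrm{AVC}(B)\ge cKd\log K$ for $d\ge4$.*

*Proof.* The scaling multiplies every score difference in (2) by $\lambda$. The offsets are nonnegative and do not change. This proves the first claim, and hence $\mathrm{AVC}(B)\ge\mathrm{AVC}(\{\mathbf 0\})$.

The region where class 1 strictly wins can be any intersection of $K-1$ open halfspaces. For $d\ge4$, intersections of $k$ halfspaces in $\mathbb R^d$ have VC dimension $\Omega(dk\log k)$ [10], and single halfspaces have VC dimension $d+1$. Giving every point the label 1 proves the second claim. ∎

### A.2 Proof of the Upper Bound in Theorem 1

Suppose that $n\ge N'=N+K^2$ examples are shattered. By (2), example $i$ is robustly correct exactly when

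$$\langle\mathbf w_{y_i}-\mathbf w_k,\mathbf x_i\rangle>c_{y_ik}\quad\text{for all }k\ne y_i,\tag{3}$$

where $c_{yk}=h_B(\mathbf w_k-\mathbf w_y)-b_y+b_k$.

**Case $d\ge K$.** Treat the $c_{yk}$ as free variables. The losses are determined by the signs of at most $nK$ linear forms in at most $N'$ variables. Lemma 1 gives $2^n\le(16enK/N')^{N'}$. Hence $n=O(N'\log K)=O(Kd\log K)$.

**Case $d<K$.** For each pair $y\ne k$, order the examples with label $y$ by the value of $\langle\mathbf w_y-\mathbf w_k,\mathbf x_i\rangle$, allowing ties. These orders are determined by the signs of at most $n^2K$ linear forms in $\theta$. So there are at most $(16en^2K/N)^N$ systems of orders.

Let $G$ be the set of robustly correct examples. For each $y\ne k$, select an example of $G$ with label $y$ that is smallest in the $(y,k)$ order, if there is one. This gives a set $G_0\subseteq G$ of size at most $K^2$. By (3), an example with label $y$ belongs to $G$ if and only if, for every $k\ne y$, it is at least as large in the $(y,k)$ order as some member of $G_0$ with label $y$. Thus the orders and the set $G_0$ determine $G$, and

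$$2^n\le\left(\frac{16en^2K}{N}\right)^{N}\left(\frac{en}{K^2}\right)^{K^2}.$$

One of the two factors is at least $2^{n/2}$. If it is the second, then $n=O(K^2)$. If it is the first, then $t=n/N$ satisfies $2^{t/2}\le16eNKt^2$. Since $N\le K^2$, this gives $t=O(\log K)$. ∎

### A.3 Proof of the Lower Bound in Theorem 1

Let $J=\lfloor K/2\rfloor$. We shatter $J^2$ examples in $\mathbb R^3$, which proves the claim for $d=3$. For $d>3$, replace the ball $B$ below by $B\times[-1,1]^{d-3}$, pad the inputs and weights with zeros, and combine the result with Lemma 2.

**The norm.** Put $A_i=2^{J+1}i$ and

$$\mathcal G=\{(a,-j):a\in\mathbb Z,\ 0\le a<A_{J+1},\ j\in[J]\}.$$

Let $\chi(a,-j)=1$ if the $j$-th lowest binary digit of $a$ is one, and $\chi(a,-j)=-1$ otherwise. For $\mathbf p\in\mathcal G$, define

$$\mathbf q_{\mathbf p}=\big(2\mathbf p,\ H-\|\mathbf p\|_2^2+\chi(\mathbf p)/4\big)\in\mathbb R^3.$$

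Let $B$ be the convex hull of the points $\pm\mathbf q_{\mathbf p}$ and $\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_3$. It is the unit ball of a norm. For $\mathbf v,\mathbf p\in\mathcal G$,

$$\langle(\mathbf v,1),\mathbf q_{\mathbf p}\rangle=H+\|\mathbf v\|_2^2-\|\mathbf v-\mathbf p\|_2^2+\chi(\mathbf p)/4.$$

Distinct points of $\mathcal G$ are at distance at least one, so this expression is largest at $\mathbf p=\mathbf v$. Fix $H$ large enough that the points $-\mathbf q_{\mathbf p}$ and $\pm\mathbf e_l$ give smaller values. Then

$$h_B(a,-j,1)=H+a^2+j^2+\chi(a,-j)/4\qquad\text{for }(a,-j)\in\mathcal G.\tag{4}$$

**The examples and classifiers.** For a large $\lambda$ and $i,j\in[J]$, give the label $i$ to the point

$$\mathbf x_{ij}=\big(\lambda A_i,\ \lambda j,\ H+j^2+\lambda(j^2-A_i^2)/2\big).$$

Choose any $t_1,\dots,t_J\in\{0,\dots,2^J-1\}$, put $a_i=A_i+t_i$, and define

$$f_i(\mathbf x)=a_ix_1+x_3+a_i^2-\lambda a_iA_i+\lambda A_i^2/2,\qquad f_{J+j}(\mathbf x)=jx_2-\lambda j^2/2.$$

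If $K$ is odd, the remaining class has zero weights and a sufficiently negative bias. At $\mathbf x_{ij}$, direct calculation gives

$$f_i-f_{J+j'}=H+a_i^2+j^2+\lambda(j-j')^2/2,$$

$$f_i-f_{i'}=a_i^2-a_{i'}^2+\lambda g\,(g/2-t_{i'}),\qquad\text{where }g=A_i-A_{i'}.$$

For $i'\ne i$, we have $|g|/2\ge2^J>t_{i'}$, so the coefficient of $\lambda$ in the second line is positive. The weights, and hence the offsets, do not depend on $\lambda$. We can therefore fix one $\lambda$ such that, for all choices of $t_1,\dots,t_J$, every term in (2) other than $k=J+j$ is positive.

Since $\mathbf w_i-\mathbf w_{J+j}=(a_i,-j,1)$ and $B$ is symmetric, (4) shows that the remaining term equals $-\chi(a_i,-j)/4$. The loss at $(\mathbf x_{ij},i)$ is thus the $j$-th lowest binary digit of $t_i$. All $2^{J^2}$ patterns occur. ∎

### A.4 Proof of Corollary 1

Take $v$ shattered examples. Give $v-1$ of them mass $1/(4\max\{n,v\})$ each, call these light, and put the remaining mass on the last example. Some classifier is correct on all $v$ examples, so the distribution is realizable.

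By Markov's inequality, with probability at least $1/2$, at most $(v-1)/2$ light examples appear in the sample. By shattering, some $\theta$ errs on exactly the unseen light examples. This $\theta$ has the stated properties. ∎

## B $\ell_p$ Attacks and Subspace Constraints

### B.1 Proof of Proposition 1 and the Upper Bound in Theorem 2

Lemma 2 gives the lower bound in Proposition 1. For the upper bounds, suppose that $n\ge N$ examples are shattered.

If $B$ is a polytope with $\nu$ vertices, the adversary need only use vertices. The losses are then determined by the signs of $nK\nu$ linear forms in $\theta$, and Lemma 1 gives

$$\mathrm{AVC}(B)=O(N\log(K\nu)).\tag{5}$$

**The $\ell_1$ ball.** Use (5) with $\nu\le2d$ when $d<K$, and Theorem 1 when $d\ge K$.

**The $\ell_2$ ball.** An inequality $g>\epsilon\|\mathbf w\|_2$ holds exactly when $g>0$ and $g^2-\epsilon^2\|\mathbf w\|_2^2>0$. So $2nK$ polynomials of degree at most two determine the losses, and $n=O(N\log K)$.

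**The $\ell_\infty$ ball.** The vectors $\mathbf w_y-\mathbf w_k$ have at most $NK$ coordinates in total, with at most $(16eK)^N$ sign vectors. Given these signs, all offsets are fixed linear functions of $\theta$. Hence $2^n\le(16eK)^N(16enK/N)^N$, and again $n=O(N\log K)$.

**Subspace constraints.** Suppose that two distinct points of $L$ lie in the relative interior of the same face of the cube. Near each of them, the line through them stays in both $L$ and that face. So neither point is a vertex of $L\cap[-\epsilon,\epsilon]^d$. This polytope therefore has at most $3^d$ vertices, and (5) gives the bound $O(Kd\log K+Kd^2)$. Taking the minimum with Theorem 1 proves the upper bound in Theorem 2. ∎

### B.2 Proof of the Lower Bound in Theorem 2

By rescaling, we may take $\epsilon=1$. Lemma 2 supplies the term $Kd\log K$, which suffices when $d<8$. Assume $d\ge8$, and put

$$m=\lfloor d/4\rfloor-1,\qquad J=\lfloor K/2\rfloor,\qquad J'=\min\{J,m^2\}.$$

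We shatter $JJ'=\Omega(K\min\{K,d^2\})$ examples using $4m+4$ coordinates. Any other coordinates are unused and unperturbed.

**Step 1: a deformed cube.** With $s_0=0$, let

$$P=\{\mathbf s\in\mathbb R^m:\ |s_l|\le2^{l-1}+s_{l-1}\text{ for all }l\in[m]\}.$$

By induction, $|s_l|\le2^l-1$, so every right-hand side is at least one. Adding coordinate $l$ forms the convex hull of two affine copies of the previous polytope. Hence $P$ is the convex hull of the $2^m$ *corners* given by

$$s_l=\sigma_l(2^{l-1}+s_{l-1}),\qquad\boldsymbol\sigma\in\{\pm1\}^m.$$

At such a corner, $s_l$ has sign $\sigma_l$. Again by induction, $s_m$ takes each value in $\mathcal O=\{a\text{ odd}:|a|<2^m\}$ at exactly one corner, which we denote by $\mathbf s(a)$. Squaring the recursion shows that the affine function

$$\mu(\mathbf s)=\sum_{l=1}^m\big(4^{l-1}+2^ls_{l-1}\big)$$

equals $s_m^2$ at every corner.

**Step 2: reading one of $m^2$ bits.** Let

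$$Q=\Big\{(\mathbf s,\mathbf r)\in P\times\mathbb R^m:\ \mathbf r\ge0,\ \sum_tr_t=s_m+2^m\Big\}.$$

For $\mathbf a\in\mathcal O^m$ and $t,l\in[m]$, define the affine functions

$$u_{\mathbf a}(\mathbf s,\mathbf r)=2\langle\mathbf a,\mathbf r\rangle-\mu(\mathbf s),\qquad v_{t,l}(\mathbf s,\mathbf r)=2^{-m}s_l-2^{m+2}\sum_{t'\ne t}r_{t'}.$$

In $u_{\mathbf a}+v_{t,l}$, the coefficient of $r_t$ exceeds that of every other $r_{t'}$. So for fixed $\mathbf s$, the maximizing $\mathbf r$ has $r_t=s_m+2^m$. What remains is affine in $\mathbf s$, and its value at a corner is

$$\beta(a_t)-(s_m-a_t)^2+2^{-m}s_l,\qquad\text{where }\beta(a)=a^2+2^{m+1}a.$$

The square is at least four unless $s_m=a_t$, while $|2^{-m}s_l|<1$. Therefore

$$\max_Q\,(u_{\mathbf a}+v_{t,l})=\beta(a_t)+2^{-m}s_l(a_t).\tag{6}$$

As $\mathbf a$ ranges over $\mathcal O^m$, the $m^2$ numbers $s_l(a_t)$ take all sign patterns.

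**Step 3: a section of the cube.** The polytope $Q$ is defined by $3m$ inequalities and one equation. Map a point to its vector of $3m$ slacks, multiply by a small positive number, and subtract one from each coordinate. Choose the number so that $Q$ is mapped into $[-1,1]^{3m}$. This affine map $\psi$ is injective, because the slacks determine $\mathbf r$ and $\mathbf s$. The inequalities defining $Q$ say exactly that $\psi\ge-1$ coordinatewise. Hence, for some matrix $\mathbf E$ and vector $\mathbf c$,

$$\psi(Q)=\{\mathbf p\in[-1,1]^{3m}:\mathbf E\mathbf p=\mathbf c\}.$$

The set

$$B_0=\{(\mathbf p,\omega)\in[-1,1]^{3m+1}:\mathbf E\mathbf p=\omega\mathbf c\}$$

is the intersection of a cube with a linear subspace. Its face $\omega=1$ is $\psi(Q)\times\{1\}$.

Using an affine left inverse of $\psi$, write each affine function $g$ as $g(\cdot)=\langle\bar g,(\psi(\cdot),1)\rangle$, where the vector $\bar g$ depends linearly on $g$. Since $B_0$ has finitely many vertices, for a large enough $\Lambda$ the functional $\bar g+\Lambda\mathbf e_{3m+1}$ is maximized on the face $\omega=1$. Thus

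$$h_{B_0}(\bar g+\Lambda\mathbf e_{3m+1})=\Lambda+\max_Qg.\tag{7}$$

Fix one $\Lambda$ for which (7) holds for all of the finitely many functions $g=u_{\mathbf a}+v_{t,l}$.

**Step 4: the shattered set.** Write inputs as $(\boldsymbol\xi,\boldsymbol\zeta,\boldsymbol\rho)\in\mathbb R^{3m+1}\times\mathbb R^m\times\mathbb R^3$, and let $B=B_0\times\{\mathbf 0\}\times\{\mathbf 0\}$. This is again a cube intersected with a subspace. Assign distinct pairs $(t_j,l_j)\in[m]^2$ to the indices $j\in[J']$. For $i\in[J]$ and $j\in[J']$, give the label $i$ to

$$\mathbf x_{ij}=\big(\mathbf 0,\ \mathbf e_{t_j},\ (i,j,j^2-i^2)\big).$$

For arbitrary $\mathbf a^1,\dots,\mathbf a^J\in\mathcal O^m$, define

$$f_i=\langle\bar u_{\mathbf a^i}+\Lambda\mathbf e_{3m+1},\boldsymbol\xi\rangle+\Lambda+\sum_t\beta(a^i_t)\zeta_t+\lambda(2i\rho_1-i^2+\rho_3),$$

$$f_{J+j}=-\langle\bar v_{t_j,l_j},\boldsymbol\xi\rangle+\lambda(2j\rho_2-j^2).$$

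Unused classes have zero weights and sufficiently negative biases.

At $\mathbf x_{ij}$, the coefficient of $\lambda$ is $j^2-(i-i')^2$ in $f_{i'}$ and $j^2-(j-j')^2$ in $f_{J+j'}$. The offsets do not depend on $\lambda$, because $\boldsymbol\rho$ is not perturbed. So for large $\lambda$, every term in (2) other than $k=J+j$ is positive. By (6), (7) and the symmetry of $B$, the remaining term is

$$\Lambda+\beta(a^i_{t_j})-\Big(\Lambda+\beta(a^i_{t_j})+2^{-m}s_{l_j}(a^i_{t_j})\Big)=-2^{-m}s_{l_j}(a^i_{t_j}).$$

By Step 2, these $JJ'$ numbers take all sign patterns. ∎

## C Proofs of Theorems 3 and 5

### C.1 Covering the Nearly Optimal Error Patterns

In this subsection and the next, we fix examples $z_i$ indexed by $I=[2n]$. Define the closed convex sets $C_i=\{\theta:M_\theta(z_i)\ge1\}$, and put

$$V(\theta)=\{i\in I:\theta\notin C_i\},\qquad k^*=\min_\theta|V(\theta)|,\qquad\varphi(u)=1+\log(1+u).$$

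Call $T\subseteq I$ *feasible* if $\bigcap_{i\in T}C_i\ne\emptyset$. In that case, let $A(T)$ be the unique point of smallest Euclidean norm in the intersection, with $A(\emptyset)=0$. A *$p$-sample* of a set contains each element independently with probability $p$.

Lemmas 3 and 4 are standard [6, 9, 18]. We include their proofs.

**Lemma 3.** *Let $T$ be feasible and $\theta=A(T)$. There is $T_0\subseteq T$ with $|T_0|\le N$ such that $A(T')=\theta$ whenever $T_0\subseteq T'\subseteq I\setminus V(\theta)$.*

*Proof.* The sets $C_i$ for $i\in T$ and the open ball $\{\theta':\|\theta'\|_2<\|\theta\|_2\}$ have no common point. By Helly's theorem, some subfamily of at most $N+1$ of them has no common point. This subfamily must include the ball. Let $T_0$ index its other members. Then $A(T_0)=\theta$, and adding constraints that $\theta$ satisfies does not change the minimizer. ∎

**Lemma 4.**

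*(a) For $S\subseteq I$ and $s>0$, let*

$$\mathcal H_S(s)=\{A(T):\ T\subseteq S\text{ feasible},\ |V(A(T))\cap S|\le s\}.$$

*Then $|\mathcal H_S(s)|\le\exp(N\varphi(s/N))$.*

*(b) If $G$ is feasible and $T$ is a $p$-sample of $G$ with $0<p\le1$, then $\mathbb E\,|V(A(T))\cap G|\le N/p$.*

*Proof.* (a) Let $T'$ be a $p$-sample of $S$ with $p=N/(N+s)$. By Lemma 3, for each $\theta\in\mathcal H_S(s)$, the event that $T'$ is feasible and $A(T')=\theta$ has probability at least $p^N(1-p)^s$. These events are disjoint. Therefore

$$|\mathcal H_S(s)|\le(1+s/N)^N(1+N/s)^s\le\big(e(1+s/N)\big)^N.$$

(b) For $i\in G$, let $F_i$ be the event that $A(T\setminus\{i\})\notin C_i$. It is independent of the event $i\in T$, and it holds whenever $i\in V(A(T))$. If $F_i$ holds and $i\in T$, then removing $i$ changes $A(T)$. By Lemma 3, at most $N$ indices have this last property. Hence

$$\mathbb E\,|V(A(T))\cap G|\le\sum_{i\in G}\mathbb P(F_i)=\frac1p\sum_{i\in G}\mathbb P(F_i,\ i\in T)\le\frac Np.\qquad∎$$

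The next lemma is the main step. For $r>0$, define the family of nearly optimal patterns

$$\mathcal V_r=\{V(\theta):\theta\in\mathbb R^N,\ |V(\theta)|\le k^*+r\}.$$

We measure the distance between sets $V,V'$ by $|V\triangle V'|$.

**Lemma 5.** *For $r\ge4N$, there is a subfamily $\mathcal N\subseteq\mathcal V_r$ with $\log|\mathcal N|\le5N\varphi(k^*/r)$ such that every member of $\mathcal V_r$ is within distance $6r$ of $\mathcal N$.*

*Proof.* Let $\mathcal N$ be a maximal subfamily with pairwise distances greater than $6r$. It has the covering property, so it remains to bound its size. Put $p=4N/r$ and $s=4p(k^*+r)$, and let $S$ be a $p$-sample of $I$.

Fix $V\in\mathcal N$. The set $I\setminus V$ is feasible, so we can define $\theta'=A(S\setminus V)$ and $V'=V(\theta')$. Lemma 4(b) gives $\mathbb E|V'\setminus V|\le r/4$. Also $\mathbb E|S\cap V|\le s/4$. By Markov's inequality, with probability at least $1/2$,

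$$|V'\setminus V|\le r\qquad\text{and}\qquad|S\cap V|\le s.$$

On this event, $\theta'\in\mathcal H_S(s)$, because $V'\cap S\subseteq S\cap V$. Moreover, $|V'|\ge k^*$ and $|V|\le k^*+r$, so

$$|V\triangle V'|=2|V'\setminus V|+|V|-|V'|\le3r.$$

No set is within distance $3r$ of two members of $\mathcal N$. So the members for which the event occurs give distinct elements of $\mathcal H_S(s)$. Taking expectations and using Lemma 4(a),

$$|\mathcal N|\le2\,\mathbb E|\mathcal H_S(s)|\le2\big(e(17+16k^*/r)\big)^N\le\big(34e(1+k^*/r)\big)^N.$$

Since $\log(34e)<5$, the claim follows. ∎

### C.2 Chaining

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For $V\subseteq I$, put

$$X(V)=\sum_{i=1}^n\sigma_i\big(\mathbb 1(n+i\in V)-\mathbb 1(i\in V)\big).$$

**Lemma 6.** *Let $\Gamma\ge0$, and let $\mathcal W$ be a family of sets of the form $V(\theta)$. Suppose that for every $s>0$, at most $\exp(N\varphi(s/N)+\Gamma)$ members of $\mathcal W$ have size at most $s$. Put $\Delta=\sqrt{k^*N_\delta}+N_\delta+\Gamma$. There is a universal constant $C_0$ such that, with probability at least $1-\delta$,*

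$$|X(V)|\le\tfrac12(|V|-k^*)+C_0\Delta\qquad\text{for all }V\in\mathcal W.$$

*Proof.* The squared coefficients of $X(V)-X(V')$ sum to at most $2|V\triangle V'|$. Hoeffding's inequality therefore gives

$$\mathbb P\Big\{|X(V)-X(V')|>2\sqrt{|V\triangle V'|\,u}\Big\}\le2e^{-u}.\tag{8}$$

**Nets.** Let $r_j=2^{j+2}N$ for $j\ge0$, and let $J$ be the first index with $r_J\ge k^*$. For $j<J$, let $\mathcal N_j$ be the family from Lemma 5 with $r=r_j$. For $j\ge J$, every member of $\mathcal V_{r_j}$ has size at most $2r_j$, and we take $\mathcal N_j=\{\emptyset\}$. In both cases, there is a map $\pi_j:\mathcal V_{r_j}\to\mathcal N_j$ that moves each set by at most $6r_j$.

**Union bound.** For $j\ge0$ and $0\le l<J$, set

$$u_j=N\varphi\Big(\frac{k^*+r_j}{N}\Big)+\Gamma+\log\frac{2^{j+3}}\delta,\qquad u_l'=5N\varphi\Big(\frac{k^*}{r_l}\Big)+\log\frac{2^{J-l+2}}\delta.$$

By (8), each of the following two statements fails with probability at most $\delta/2$:

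$$|X(V)-X(\pi_jV)|\le2\sqrt{6r_ju_j}\qquad\text{for all }j\ge0,\ V\in\mathcal W\cap\mathcal V_{r_j};\tag{9}$$

$$|X(V)-X(\pi_{l+1}V)|\le2\sqrt{12r_lu_l'}\qquad\text{for all }l<J,\ V\in\mathcal N_l.\tag{10}$$

Assume that both hold. Given $V\in\mathcal W$, let $j$ be the first index with $V\in\mathcal V_{r_j}$. Then

$$r_j\le\max\{4N,\ 2(|V|-k^*)\}.\tag{11}$$

Apply $\pi_j$ to $V$ and, if $j<J$, continue with $\pi_{j+1},\dots,\pi_J$. This chain ends at $\emptyset$, and $X(\emptyset)=0$.

**The first link.** Since $\log(1+u)\le\sqrt u$ and $\log2^{j+2}\le\sqrt{Nr_j}$, we have $u_j\le2\Delta+2\sqrt{Nr_j}$. Using the AM–GM inequality twice and then (11), the bound in (9) is at most

$$\frac{r_j}8+48u_j\le\frac{r_j}4+C\Delta\le\frac{|V|-k^*}2+C\Delta.$$

**The later links.** These occur only if $J\ge1$, in which case $r_{J-1}<k^*\le r_J$. Writing $m=J-l\ge1$, we have $r_l\le2^{1-m}k^*$ and $k^*/r_l\le2^m$. Hence $u_l'\le18mN_\delta$. The bounds in (10) sum to at most

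$$C\sqrt{k^*N_\delta}\,\sum_{m\ge1}\sqrt{m2^{-m}}\le C\Delta.$$

Adding the links proves the lemma. ∎

### C.3 Completing the Proofs

Let $I_1=[n]$ index the training sample, and let $I_2=I\setminus I_1$ index an independent sample from $\mathcal D$. We choose a loss $\ell$, a family $\mathcal W$ and a number $\Gamma$ for each theorem.

- **For Theorem 3,** let $\ell(\theta,z)=\mathbb 1(M_\theta(z)<1)$, $\mathcal W=\{V(A(T)):T\subseteq I\text{ feasible}\}$ and $\Gamma=0$. Lemma 4(a) with $S=I$ verifies the hypothesis of Lemma 6.

- **For Theorem 5,** let $\ell$ be the adversarial loss, let $\mathcal W$ be the family of its error sets on $I$, and let $\Gamma=v\log(2en/v)$. The error set of $\theta$ equals $V(\lambda\theta)$ for large $\lambda$. Sauer's lemma gives $|\mathcal W|\le e^\Gamma$, so Lemma 6 applies.

In both cases, $\ell$ is at least the adversarial loss. Also, every set $V(\theta)$ contains a member of $\mathcal W$, so $\mathcal W$ has a member $V^\circ$ of size $k^*$.

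Let $\widehat\theta$ be any output allowed by the theorem, and let $\widehat V$ be its set of $\ell$-errors on $I$. Then $\widehat V\in\mathcal W$. Put $a=|\widehat V\cap I_1|$ and $a'=|\widehat V\cap I_2|$. In both cases,

$$a=nR_n(\widehat\theta)=\min_\theta|V(\theta)\cap I_1|.\tag{12}$$

**Comparing the two samples.** Swapping $z_i$ with $z_{n+i}$ whenever $\sigma_i=-1$ preserves the distribution of the double sample. It leaves $k^*$ unchanged and applies the same swaps to the members of $\mathcal W$. So by Lemma 6, with probability at least $1-\delta$ over the double sample,

$$\big||V\cap I_2|-|V\cap I_1|\big|\le\tfrac12(|V|-k^*)+C_0\Delta\qquad\text{for all }V\in\mathcal W.$$

Applying this to $V^\circ$ and using (12) gives $2a\le2|V^\circ\cap I_1|\le k^*+C_0\Delta$. Applying it to $\widehat V$ then gives

$$a'-a\le\tfrac12(a+a'-k^*)+C_0\Delta\le\tfrac12(a'-a)+\tfrac32C_0\Delta.$$

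Thus $a'-a\le3C_0\Delta$. Suppose that $g=a'-a$ is positive. Since $k^*\le a+a'=2a+g$,

$$g\le3C_0\big(\sqrt{2aN_\delta}+\sqrt{gN_\delta}+N_\delta+\Gamma\big).$$

By the AM–GM inequality, $3C_0\sqrt{gN_\delta}\le g/2+CN_\delta$. We conclude that, with probability at least $1-\delta$, every allowed output satisfies

$$a'\le F(a):=a+C\big(\sqrt{aN_\delta}+N_\delta+\Gamma\big).\tag{13}$$

**Passing to the population risk.** By (12), $a$ depends only on the training sample. Suppose that, for a given training sample, some allowed output has $n\,\mathbb E_z\ell(\widehat\theta,z)>F(a)+1$. For this output, $a'$ is conditionally binomial with mean greater than $F(a)+1$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [26]. So (13) fails with conditional probability at least $1/2$.

Such training samples therefore have probability at most $2\delta$. Outside this event, every allowed output satisfies

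$$nR(\widehat\theta)\le a+C\big(\sqrt{aN_\delta}+N_\delta+\Gamma\big).\tag{14}$$

For $\Gamma=0$, this is the first inequality of Theorem 3.

Finally, fix $\theta^*$ with $R(\theta^*)\le R^*+1/n$. By Bernstein's inequality, with probability at least $1-\delta$,

$$a\le nR_n(\theta^*)\le nR^*+C\big(\sqrt{nR^*N_\delta}+N_\delta\big).$$

In particular, $\sqrt{aN_\delta}\le C(\sqrt{nR^*N_\delta}+N_\delta)$. Substituting into (14) gives

$$R(\widehat\theta)\le R^*+C\left(\sqrt{\frac{R^*N_\delta}{n}}+\frac{N_\delta+\Gamma}{n}\right).$$

Replacing $\delta$ by $\delta/3$ changes only the constants. This proves Theorems 3 and 5. ∎

## D Proof of Theorem 4

We use the following classical lower bounds for learning the class of all binary functions on $q\ge2$ points.

- For $n\ge q$ and $\tau\in[0,1/4]$, every learner has expected excess risk at least $c(\sqrt{\tau q/n}+q/n)$ on some distribution with optimal risk at most $\tau$. This follows from [15, Theorem 14.5] when $n\tau\ge9(q-1)/2$, and from [15, Theorem 14.1] otherwise.

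- For $\alpha,\delta\le c$, the sample complexity is $\Omega((q+\log(1/\delta))/\alpha)$ in the realizable case and $\Omega((q+\log(1/\delta))/\alpha^2)$ in the agnostic case [1, Chapter 5].

Let $J=\lfloor K/2\rfloor$, and choose distinct centers $\mathbf p_1,\dots,\mathbf p_J\in\mathbb R^d$. For each $j$, choose a cluster of $d+1$ affinely independent points that are strictly closer to $\mathbf p_j$ than to any other center. This gives $q=J(d+1)$ points, with $\max\{2,N/3\}\le q\le N$. Allow only the labels $2j-1$ and $2j$ in cluster $j$.

Any labeling of cluster $j$ is the sign pattern of an affine function $\phi_j$ that takes values $\pm1$ on the cluster. Define

$$f_{2j-1}(\mathbf x)=\lambda\big(2\langle\mathbf p_j,\mathbf x\rangle-\|\mathbf p_j\|_2^2\big)+\phi_j(\mathbf x),\qquad f_{2j}(\mathbf x)=f_{2j-1}(\mathbf x)-2\phi_j(\mathbf x),$$

and give any remaining class a sufficiently negative constant score. For large $\lambda$, these scores realize the chosen labeling with positive margins. By Lemma 2, after rescaling the points, all $2^q$ allowed labelings are realized robustly.

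Consequently, for any distribution on these points and allowed labels, $R^*$ equals the optimal risk of the corresponding binary problem without an adversary. The adversarial risk of any predictor is at least its clean risk. Replacing a predicted label outside the allowed pair by one inside it cannot increase the clean risk. So every robust learner yields a binary learner on $q$ points whose excess risk is no larger, and the lower bounds above apply.

The matching upper bounds follow from Theorem 3, with $R^*=0$ in the realizable case and $R^*\le1$ in the agnostic case. ∎
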